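# A SHORT CONVERGENCE PROOF FOR THE INTERVAL SECANT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Suppose that a function has a zero in the initial interval, and that its derivative there is Lipschitz continuous and enclosed by an interval not containing 0. We show that Neumaier's interval secant method, in exact arithmetic, converges globally with $R$-order at least $\frac12(1+\sqrt5)$. A single identity gives both the interval estimates and the secant estimate, without case distinctions.

&nbsp;

Let $x^*$ be a zero of a real differentiable function $f$ on $x=[\underline x,\bar x]$, and suppose that a compact interval $m$ with $0\notin m$ and a constant $L>0$ satisfy

$$f'(s)\in m,\qquad |f'(s)-f'(t)|\le L|s-t|\qquad\text{for all } s,t\in x. \tag{1}$$

Neumaier [3] combined the secant method with interval enclosures of $x^*$, and proved that the combination converges globally with $R$-order at least $\frac12(1+\sqrt5)$. He takes $f$ twice continuously differentiable, in which case any positive bound for $|f''|$ serves as $L$. His proof rests on two separate pieces of work. Three propositions control the enclosures and recover a contraction estimate of Alefeld and Herzberger [1]. The error estimate for a secant step is quoted from the classical theory (Traub [7]).

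In this note both pieces come from one observation. The zero, the secant point and the two endpoints of the new enclosure are all points at which the axis is met by a line through the current point of the graph, with slope in $m$. It is therefore enough to compare two such lines. Only elementary calculus is used, and all arithmetic is exact.

We keep the notation of [3]. The radius $\varrho(y)$ of a compact interval $y$ is half its length, and $t-f(t)/m$ is the compact interval $\{t-f(t)/\mu \mid \mu\in m\}$. We write $|m|$ and $\langle m\rangle$ for the largest and the smallest modulus of a number in $m$, and put

$$q:=\frac12\left(1-\frac{\langle m\rangle}{|m|}\right)<\frac12,\qquad C:=\frac{L}{2\langle m\rangle},\qquad \kappa:=\frac{1+\sqrt5}{2}. \tag{2}$$

As in [3], the speed of convergence is understood in the root sense [4, Chapter 9]. Thus a sequence which is $O(\lambda^{\kappa^i})$ for some $\lambda\in(0,1)$ tends to zero superlinearly, with $R$-order at least $\kappa$.

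For $s,t\in x$ define the slope

$$f[t,s]:=\int_0^1 f'(t+\tau(s-t))\,d\tau .$$

This is the mean value of $f'$ between $t$ and $s$, so

$$f(s)-f(t)=f[t,s]\,(s-t),\qquad f[t,s]\in m. \tag{3}$$

By (1), replacing $s$ by $s'\in x$ changes the integrand by at most $L\tau|s-s'|$. Hence

$$|f[t,s]-f[t,s']|\le \tfrac12L|s-s'|. \tag{4}$$

The comparison of two lines is the following identity.

PROPOSITION. *Let $t\in x$ and $\mu,\nu\in m$. Then $u:=t-f(t)/\mu$ and $v:=t-f(t)/\nu$ satisfy*

$$u-v=\left(1-\frac{\nu}{\mu}\right)(t-v). \tag{5}$$

PROOF. Subtract $t-u=(\nu/\mu)(t-v)$ from $t-v$. ∎

We state Neumaier's iteration without its stopping tests. They can only cut the sequence short (see Remark 1).

**Interval secant method:**

Start with $\tilde x_0:=\underline x$, $\tilde x_1:=\bar x$, $x_1:=x$, and for $i\ge1$ let

$$
\begin{aligned}
x_{i+1}&:=(\tilde x_i-f(\tilde x_i)/m)\cap x_i,\\
r_i&:=\tilde x_i-f(\tilde x_i)/f[\tilde x_i,\tilde x_{i-1}],\\
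\tilde x_{i+1}&:=\text{the point of } x_{i+1}\text{ nearest to } r_i .
\end{aligned}
$$

THEOREM (Neumaier [3], for $f\in C^2$). *Let $f$ have a zero $x^*\in x$ and satisfy* (1) *with $0\notin m$. Then the iteration is well defined, and for all $i\ge1$ we have $x^*\in x_i$ and*

$$\varrho(x_{i+1})\le 2q\,\varrho(x_i), \tag{6}$$

$$|\tilde x_{i+1}-x^*|\le C\,|\tilde x_i-x^*|\,|\tilde x_{i-1}-x^*|, \tag{7}$$

*with the constants* (2). *Moreover, $\tilde x_i\to x^*$ and $\varrho(x_i)\to0$ however wide $x$ is, both superlinearly and with $R$-order at least $\kappa$.*

PROOF. By (3), every $t\in x$ satisfies

$$x^*=t-f(t)/f[t,x^*]\in t-f(t)/m. \tag{8}$$

By induction, each $x_i$ therefore contains $x^*$, so it is nonempty and $\tilde x_i\in x_i\subseteq x$. Write $e_i:=|\tilde x_i-x^*|$. We apply (5) twice, both times with $t=\tilde x_i$.

First let $u,v$ be the endpoints of $x_{i+1}$. They lie in $\tilde x_i-f(\tilde x_i)/m$ and so belong to slopes $\mu,\nu\in m$. Name them so that $|\nu|\le|\mu|$. The slopes have the same sign, hence $0\le1-\nu/\mu\le2q$, and (5) gives

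$$\varrho(x_{i+1})\le q\,|\tilde x_i-v| = q\,\frac{|f(\tilde x_i)|}{|\nu|}\le \frac{q|m|}{\langle m\rangle}\,e_i , \tag{9}$$

the last step by (3). Since $\tilde x_i$ and $v$ both lie in $x_i$, the first inequality in (9) proves (6). As $2q<1$, it follows that $e_i\le2\varrho(x_i)\to0$.

Next take $\mu=f[\tilde x_i,\tilde x_{i-1}]$ and $\nu=f[\tilde x_i,x^*]$. Then $u=r_i$, and $v=x^*$ by (8). Because $x^*\in x_{i+1}$, the point $\tilde x_{i+1}$ lies between $r_i$ and $x^*$. So (5) and (4) give

$$e_{i+1}\le|r_i-x^*|=\frac{|\mu-\nu|}{|\mu|}\,e_i\le C\,e_{i-1}e_i ,$$

which is (7).

Finally, choose $n$ with $Ce_n<1$ and $Ce_{n+1}<1$, and then $\lambda\in(0,1)$ so close to 1 that

$$Ce_i\le\lambda^{\kappa^i} \tag{10}$$

for $i=n,n+1$. Since $Ce_{i+1}\le(Ce_i)(Ce_{i-1})$ and $\kappa^i+\kappa^{i-1}=\kappa^{i+1}$, inequality (10) holds for all $i\ge n$. By (9), also $\varrho(x_i)=O\big((\lambda^{1/\kappa})^{\kappa^i}\big)$. Both sequences therefore have the asserted speed. ∎

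REMARK 1. The algorithm in [3] writes $r_i$ with an ordinary difference quotient and has two stopping tests. The theorem covers that formulation too. The first test, $f(\underline x)f(\bar x)>0$, is never met, because $f$ is monotone and has a zero. The second, $x_{i+1}=x_i$, is made before $r_i$ is formed. By (6) and $x^*\in x_{i+1}\subseteq x_i$, it is met exactly when $x_i=\{x^*\}$.

This test also prevents division by zero. If $f(\tilde x_i)=f(\tilde x_{i-1})$, then $\tilde x_i=\tilde x_{i-1}$ by (3). For $i=1$ this says that $x_1$ is a point. For $i\ge2$ it gives $\tilde x_{i-1}\in\tilde x_{i-1}-f(\tilde x_{i-1})/m$, so $f(\tilde x_{i-1})=0$, and again $x_i$ is a point. Thus the algorithm of [3] produces the iterates above, and stops only when its enclosure is the exact zero.

REMARK 2. The proofs of (6) and (9) use nothing about $\tilde x_i$ except $\tilde x_i\in x_i$, so they also yield the extension to other local formulas indicated in [3]. Suppose that $r_i$ is computed by a rule for which

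$$|r_i-x^*|\le K e_i^{p_0}\cdots e_{i-k}^{p_k}$$

for all large $i$, where $K>0$, $p_j\ge0$ and $p:=p_0+\dots+p_k>1$. In (10), replace $C$ by $K^{1/(p-1)}$ and $\kappa$ by the root $\omega>1$ of $\omega^{k+1}=p_0\omega^k+\dots+p_k$, and start the induction from $k+1$ consecutive indices. The errors and the radii then have $R$-order at least $\omega$.

Several ingredients of the proof are well known. The inclusion (8) underlies Moore's interval Newton method [2]. The second application of (5) is the classical secant error relation, recently presented by Tan, Ye, Zhang and Zhao [6, Lemma 3.3]. Estimating it by a Lipschitz condition on slopes is standard for secant methods in Banach spaces; see Schmidt [5]. The observation that moving $r_i$ into $x_{i+1}$ cannot increase the error is taken from [3], and the induction (10) is the usual one, also used there.

What is new, to our knowledge, is the first application of (5), to the endpoints of the interval *after* intersection. Proposition 2 of [3] instead treats $f(\tilde x_i)=0$ separately and reflects the interval according to the direction of the step. It then makes two different estimates, depending on whether $|f(\tilde x_i)|/\langle m\rangle$ exceeds the greatest distance from $\tilde x_i$ to a point of $x_i$. These distinctions disappear because an endpoint inherited from $x_i$ belongs to a slope in $m$ just as a newly computed one does. The single line (9) replaces Propositions 2 and 3 of [3], with the same constants since $q|m|=\varrho(m)$, and it uses only the identity that the secant estimate requires anyway.
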